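\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}
\usepackage{mathptmx,amssymb}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathfrak M}
\newcommand{\Sym}{\mathbb S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\dbar}{\bar d}
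\newcommand{\hS}{\widehat\Sigma}
\newcommand{\one}{\mathbf 1}

\title{Estimating the structural margin:\\ stability, near-minimax bands and computable certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the Frobenius distances from a covariance matrix to the classes with $0,\dots,r$ latent factors and a symmetric residual of degree at most $\dbar$. Take $T\ge p+\dbar^2$ independent Gaussian observations in dimension $p\ge2\dbar$, with covariance eigenvalues in $[1/2,2]$ and structural dimension at most $q$, where $r<q\le p$. Up to logarithms of $p$, the minimax width of simultaneous confidence bands for these distances is
\[
\sqrt{\min\{q(p+\dbar^2),\ p(r+\dbar+1)\}/T}.
\]
No incoherence, identifiability or minimum factor strength is assumed, and $q=p$ allows every factor model under comparison to be false. The main tool is deterministic: on matrices of structural dimension at most $q$, the distances are Lipschitz in a combination of the operator and entrywise norms, with constants free of $p$. For fixed $r$ and $\dbar$, a polynomial-time confidence interval attains the rate, up to a logarithm and an arbitrarily small fixed relative error. When $\dbar$ is part of the input, deciding whether one factor suffices is NP-hard.
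\end{abstract}

\section{Introduction}

A factor model rarely fits exactly, so the choice of its dimension rests on how far each candidate is from the population covariance. Classical confidence intervals for this discrepancy assume a fixed number of variables and a regular model \citep{Steiger1985,BrowneCudeck1992}, and factor models have singular points \citep{Drton2009}. High-dimensional theory admits dependent residuals, but separates them from the factors by assuming that the factors are pervasive \citep{BaiNg2002,Fan2013} or spread over many coordinates \citep{Chandrasekaran2011,Chandrasekaran2012,Agarwal2012}. Optimal rank detection is understood when the residual is white noise \citep{CaiMaWu2015}.

\citet{Farne2026a} dispenses with these assumptions by working with the \emph{margin}, the distance to the matrices that have fewer factors and a residual of bounded degree. He computes the margin for a first factor by a $b$-matching, and shows that bands for the margins give confidence sets for the dimension. His bands have width $p/\sqrt T$, whereas his information floor is $1/\sqrt T$. Closing this gap, allowing the rank to grow and finding computable certificates at the statistical scale are left as open problems. \citet[Section~5]{Farne2026b} adds a computable lower bound for several factors, which can vanish when the margin is positive.

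We determine the optimal width up to logarithms, jointly in the dimension, the degree and the ranks. Two mechanisms compete. Without any model, a bias correction reduces the error to that of estimating a member of the competing class. If the covariance has few factors, the margin can be estimated more accurately than the covariance itself. The reason is an exchange property of optimal $b$-matchings, which makes the margin insensitive to most of the error in the residual.

\paragraph{Results and organisation.}
\begin{enumerate}[leftmargin=1.5em]
\item Section~\ref{sec:setting} states the minimax rate for well-conditioned Gaussian experiments with $\dbar\le p/2$ and $T\ge p+\dbar^2$ (Theorem~\ref{thm:main}).
\item Section~\ref{sec:stable} proves the dimension-free stability inequality (Theorem~\ref{thm:stable}) and derives certificates that do not depend on the sampling model (Corollary~\ref{cor:cert}).
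\item Section~\ref{sec:bands} constructs the two estimators (Propositions~\ref{prop:model} and~\ref{prop:free}), and Section~\ref{sec:floor} proves the lower bounds (Proposition~\ref{prop:floor}).
\item Section~\ref{sec:comp} gives an approximation scheme for the margin at fixed rank and degree (Theorem~\ref{thm:list}), the resulting confidence interval (Corollary~\ref{cor:poly}), and hardness at unbounded degree (Proposition~\ref{prop:hard}).
\end{enumerate}

\paragraph{Notation.}
We write $\Sym^p$ for the real symmetric $p\times p$ matrices and $\langle A,B\rangle=\tr(A^\top B)$. The Frobenius, operator and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$, and $d_F$ is Frobenius distance. A \emph{pattern} is a symmetric subset $\Omega$ of $[p]^2$; its \emph{width} is the largest number of its elements in one row. The matrix $A_\Omega$ equals $A$ on $\Omega$ and zero elsewhere. If $\Omega$ has width at most $w$, every $p\times p$ matrix satisfies
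\begin{equation}\label{eq:width}
\|A_\Omega\|_2\le w\|A\|_{\max},\qquad
\sum_{(i,j)\in\Omega}|A_{ij}|\le w\sqrt{\rank A}\,\|A\|_F .
\end{equation}
The first bound is the row- and column-sum bound. The second follows by applying it to the signs of $A$, since $|\langle A,B\rangle|\le\sqrt{\rank A}\,\|A\|_F\|B\|_2$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend at most on the confidence level.

\section{The margin and its resolution}\label{sec:setting}

Let $\cS_{\dbar}$ consist of the matrices in $\Sym^p$ with at most $\dbar$ nonzero off-diagonal entries per row, and put $s=\dbar+1$. As in \citet[Section~4]{Farne2026a}, the diagonal is free and residuals need not be positive semidefinite. We take the magnitude bound on the factors in operator norm. For $\rho\ge2$ let
\[
\cL_r=\{L\succeq0:\ \rank L\le r,\ \|L\|_2\le\rho\},\qquad
\M_{\le r}=\cL_r+\cS_{\dbar},\qquad D_r(Y)=d_F(Y,\M_{\le r}).
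\]
The structural dimension of $Y$ is the least $r$ with $D_r(Y)=0$, and $D_r$ is the margin for factor $r+1$. With $\phi(X)=d_F(X,\cS_{\dbar})$,
\begin{equation}\label{eq:phi}
D_r(Y)=\min_{L\in\cL_r}\phi(Y-L),\qquad
\phi(X)^2=\min_{E}\ 2\sum_{i<j,\ \{i,j\}\notin E}X_{ij}^2 ,
\end{equation}
where $E$ ranges over edge sets of maximum degree at most $\dbar$. An optimal $E$ is a maximum-weight $b$-matching, computable in polynomial time \citep[Theorem~4.2]{Farne2026a}.

We observe independent $z_1,\dots,z_T\sim N(0,\Sigma)$, with joint law $P_\Sigma$, and set $\hS=T^{-1}\sum_tz_tz_t^\top$. The parameter spaces are
\[
\cC_q=\{\Sigma\in\M_{\le q}:\ \tfrac12I\preceq\Sigma\preceq2I\}.
\]
Since $\rho\ge2$, the space $\cC_p$ contains every matrix that satisfies the eigenvalue bounds.

\begin{definition}
Fix $\alpha\in(0,1/4]$. The \emph{resolution} $\delta^*=\delta^*(r,q,\dbar,p,T)$ is the infimum of the $\delta$ for which there are estimators $\widehat D_0,\dots,\widehat D_r$ with
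\[
\inf_{\Sigma\in\cC_q}P_\Sigma\Big(\max_{0\le k\le r}|\widehat D_k-D_k(\Sigma)|\le\delta\Big)\ge1-\alpha .
\]
\end{definition}

\begin{theorem}[minimax resolution]\label{thm:main}
There are $c,C,p_0$, depending only on $\alpha$, with the following property. Let $p\ge p_0$, $0\le r<q\le p$, $0\le\dbar\le p/2$ and $T\ge p+\dbar^2$, and put
\[
\Psi=\min\{q(p+\dbar^2),\ p(r+\dbar+1)\}.
\]
Then
\[
\frac{c}{\log^5p}\sqrt{\frac\Psi T}\ \le\ \delta^*\ \le\ C\sqrt{\frac{\Psi\log p}T}.
\]
Moreover $c\sqrt{p/T}\le\delta^*\le C\sqrt{(qp+q^2s^2\log p)/T}$. In particular, $\delta^*\asymp\sqrt{p/T}$ when $q$ is fixed and $\dbar^2\log p\le p$.
\end{theorem}

The proof occupies Sections~\ref{sec:stable}--\ref{sec:floor}.

\begin{remark}[three sample sizes]
Fix $r$ and $q$ and ignore logarithms. Bands of a given small width need $T\asymp p^2$ under the Frobenius certificate of \citet[Remark~5.7]{Farne2026a}. The optimal requirement is $T\asymp ps$ with no model, and $T\asymp p+\dbar^2$ on $\cC_q$. On $\cC_q$, therefore, up to $\sqrt p$ unknown residual edges per variable cost nothing, although they contribute about $p^{3/2}$ parameters.
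\end{remark}

\begin{remark}[sets of dimensions]
Let $r^*(\tau)=\min\{k:D_k(\Sigma)\le\tau\}$. Suppose the bands cover with half-width $\delta\le\tau/2$ and that $r^*(\tau-2\delta)\le r$. Then $r_\pm=\min\{k:\widehat D_k\le\tau\mp\delta\}$ satisfy
\[
r^*(\tau+2\delta)\le r_-\le r^*(\tau)\le r_+\le r^*(\tau-2\delta).
\]
The confidence set $[r_-,r_+]$ is thus a single dimension unless some margin lies within $2\delta$ of the tolerance $\tau$.
\end{remark}

\section{Stability of the margin}\label{sec:stable}

\subsection{Confining the ambiguity}

Two nearby matrices can have very different low-rank parts. The first lemma confines the difference to a small set of coordinates. Its proof uses the row reweighting of \citet{Cohen2015}; a related structural result for sparse matrices is in \citet{CaiWu2020}.

\begin{lemma}\label{lem:core}
Let $M\in\Sym^p$ have rank at most $m$, let $\Omega$ have width at most $w\ge1$, and put $\mu=\min\{\sqrt m\,\|M_{\Omega^c}\|_2,\ \|M_{\Omega^c}\|_F\}$. There is $K\subseteq[p]$ with $|K|\le2mw$ such that the rows of $M$ outside $K$ have joint Frobenius norm at most $2\mu$.
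\end{lemma}

\begin{proof}
Assume $M\ne0$. Let the columns of $U$ be an orthonormal basis of the range of $M$, and let $u_i^\top$ be the rows of $U$. For $\lambda>0$ and $a\in[0,1]^p$ put
\[
Q=\lambda I+\sum_ia_iu_iu_i^\top,\qquad \ell_i=a_iu_i^\top Q^{-1}u_i ,
\]
so that $\sum_i\ell_i\le m$. Maximise $\sum_ia_i$ subject to $\ell_i\le1/(2w)$ for all $i$; the feasible set is compact and contains $0$. Increasing $a_i$ does not increase any other $\ell_j$. Hence $\ell_i=1/(2w)$ on $K=\{i:a_i<1\}$, and $|K|\le2mw$.

For a column $x=Uy$ of $M$, the Cauchy--Schwarz inequality gives
\[
a_ix_i^2\le\ell_i\,y^\top Qy\le\frac1{2w}\Big(\lambda\|x\|_2^2+\sum_ka_kx_k^2\Big).
\]
Let $A=\operatorname{diag}(\sqrt{a_i})M$. Summing over $\Omega$ yields $\|A_\Omega\|_F^2\le\frac12(\lambda\|M\|_F^2+\|A\|_F^2)$. Also
\[
\|A_{\Omega^c}\|_F^2=\langle A,\operatorname{diag}(\sqrt{a_i})M_{\Omega^c}\rangle\le\mu\|A\|_F .
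\]
Adding the two bounds gives $\|A\|_F^2\le2\mu\|A\|_F+\lambda\|M\|_F^2$, so $\|A\|_F\le2\mu+\sqrt\lambda\|M\|_F$. The rows of $A$ and $M$ agree outside $K$. Let $\lambda\downarrow0$ along a sequence on which $K$ is constant.
\end{proof}

\subsection{An exchange inequality}

On a pattern of width $2s$, the Cauchy--Schwarz inequality bounds the absolute sum of a matrix $R$ by $\sqrt{2ps}\,\|R\|_F$. For the entries left uncovered by an optimal $b$-matching, the dimension can be removed from this bound.

\begin{lemma}\label{lem:exchange}
Let $X=N+S$ with $N,S\in\Sym^p$, $\rank N\le m$, and $S$ supported on a pattern $\Omega$ of width at most $2s$. Let $V$ be a set of rows in each of which $S$ has at most $\dbar$ nonzero off-diagonal entries. Let $E$ be optimal for $X$ in \eqref{eq:phi}, and obtain $R$ from $X$ by setting to zero the diagonal and the entries on $E$. Then
\[
\sum_{(i,j)\in\Omega\cap V^2}|R_{ij}|\le13\,s\sqrt m\,\|R\|_F .
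\]
\end{lemma}

\begin{proof}
The union of $\Omega$, $E$ and the diagonal has width at most $3s$, and $N=R$ outside it. Lemma~\ref{lem:core} gives $K'$ with $|K'|\le6ms$ such that the matrix $N^\circ$, obtained from $N$ by setting the rows in $K'$ to zero, has $\|N^\circ\|_F\le2\|R\|_F$. Put $V'=V\setminus K'$. We split the sum into three parts.

At most $24ms^2$ pairs of $\Omega$ have an index in $K'$. They contribute at most $5s\sqrt m\|R\|_F$.

If $i,j\in V'$ and $S_{ij}=0$, then $|R_{ij}|\le|N^\circ_{ij}|$. By \eqref{eq:width}, such pairs of $\Omega$ contribute at most $4s\sqrt m\|R\|_F$.

There remain the edges $\{i,j\}\notin E$ inside $V'$ with $S_{ij}\ne0$, which exist only if $\dbar\ge1$. Let $t_i=0$ if $\deg_E(i)<\dbar$, and otherwise let $t_i$ be the least $|X_{ik}|$ with $\{i,k\}\in E$. We can add $\{i,j\}$ to $E$ after removing the lightest edge at each saturated endpoint. Optimality therefore gives $X_{ij}^2\le t_i^2+t_j^2$, whence $|R_{ij}|\le t_i+t_j$.

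For $i\in V'$ let $n_i$ count the edges at $i$ that are in the support of $S$ but not in $E$. At most $\dbar-n_i$ edges of $E$ at $i$ lie in that support. So if $i$ is saturated, at least $n_i$ edges $\{i,k\}\in E$ have $S_{ik}=0$, and on these $|N^\circ_{ik}|=|X_{ik}|\ge t_i$. By \eqref{eq:width}, the third part is at most
\[
2\sum_{i\in V'}n_it_i\le2\sum_i\sum_{k:\{i,k\}\in E}|N^\circ_{ik}|\le4s\sqrt m\,\|R\|_F.\qedhere
\]
\end{proof}

\subsection{A dimension-free Lipschitz bound}

\begin{theorem}[stability]\label{thm:stable}
Let $Y,Y'\in\M_{\le q}$ and $W=Y-Y'$. For every $r$, with an absolute constant $C$,
\[
|D_r(Y)-D_r(Y')|\le\max_{|K|\le8qs}\|W_{K\times K}\|_F+C\sqrt q\,\big(\|W\|_2+s\|W\|_{\max}\big).
\]
\end{theorem}

\begin{proof}
Both distances vanish if $r\ge q$, so let $r<q$. Write $Y=L+S$, $Y'=L'+S'$ and $M=L-L'$. The union $\Omega$ of the supports of $S$ and $S'$ has width at most $2s$. Put $\eta=\|W\|_{\max}$ and $\xi=\|W\|_2+2s\eta$. Since $M_{\Omega^c}=W-W_\Omega$, we have $\|M_{\Omega^c}\|_2\le\xi$. Lemma~\ref{lem:core} and the symmetry of $M$ give $K$ with
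\[
|K|\le8qs,\qquad \|M-M_{K\times K}\|_F\le4\sqrt q\,\xi .
\]
Let $V=[p]\setminus K$, and let $G$ equal $S'-S=M-W$ outside $K\times K$ and zero on it. Then $G$ is supported on $\Omega$, and at most $32qs^2$ pairs of $\Omega$ join $K$ to $V$. Hence
\begin{equation}\label{eq:G}
G=G_1-W_{\Omega\cap V^2},\qquad \|G_1\|_F\le4\sqrt q\,\xi+\sqrt{32q}\,s\eta\le7\sqrt q\,\xi .
\end{equation}

Fix $L''\in\cL_r$ and put $X=Y-L''$, $X'=Y'-L''$. We have $X+G-X'=W_{K\times K}+(M-M_{K\times K})$, and $\phi$ is $1$-Lipschitz in Frobenius norm. Thus
\begin{equation}\label{eq:step1}
|\phi(X+G)-\phi(X')|\le\|W_{K\times K}\|_F+4\sqrt q\,\xi .
\end{equation}

Next we move from $X$ to $X+G$ along two line segments, each traversed in unit time. The first adds the entries of $G$ on the support of $S$, and the second adds its other entries. Write the path as $X_t=N+S_t$, where $N=L-L''$ has rank at most $2q$. The matrix $S_t$ is supported on $\Omega$. In a row of $V$, its support lies in that of $S$ on the first segment and in that of $S'$ on the second. Lemma~\ref{lem:exchange} therefore applies at every $t$.

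On each segment $\phi(X_t)^2$ is the minimum of finitely many quadratics. For all but finitely many $t$ its derivative is $2\langle R,\dot X_t\rangle$, where $R$ is the uncovered part of $X_t$ for an optimal edge set and $\|R\|_F=\phi(X_t)$. By \eqref{eq:G} and Lemma~\ref{lem:exchange},
\[
|\langle R,\dot X_t\rangle|\le\sum_{i,j}|R_{ij}||G_{ij}|
\le\big(7\sqrt q\,\xi+13s\sqrt{2q}\,\eta\big)\|R\|_F\le17\sqrt q\,\xi\,\phi(X_t).
\]
The Lipschitz function $t\mapsto\phi(X_t)$ thus has derivative at most $17\sqrt q\,\xi$ in absolute value almost everywhere; on its zero set the derivative vanishes almost everywhere. Integrating and using \eqref{eq:step1},
\[
|\phi(Y-L'')-\phi(Y'-L'')|\le\|W_{K\times K}\|_F+38\sqrt q\,\xi .
\]
This holds for every $L''\in\cL_r$, and \eqref{eq:phi} completes the proof.
\end{proof}

\begin{corollary}\label{cor:cert}
Let $Y\in\M_{\le q}$, and suppose an estimate satisfies $\|\widehat Y-Y\|_2\le\varepsilon$ and $\|\widehat Y-Y\|_{\max}\le\eta$. If $\widetilde Y$ is any point of $\M_{\le q}$ within the same two distances of $\widehat Y$, then
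\[
\max_r|D_r(\widetilde Y)-D_r(Y)|\le C(\sqrt q\,\varepsilon+qs\eta).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:stable} to $\widetilde Y$ and $Y$, using $\|W_{K\times K}\|_F\le|K|\,\|W\|_{\max}$.
\end{proof}

The corollary applies to dependent or heavy-tailed data whenever the two error bounds are available. Only the ranks of the low-rank parts entered the proofs, so it also covers the sparse-minus-low-rank precision matrices of \citet{Chandrasekaran2012}.

\begin{example}[both norms are needed]
Let $Y=\one\one^\top/p$, so that $D_0(Y)^2\ge1-s/p$. The matrix $Y'=0$ has margin zero and $\|Y-Y'\|_{\max}=1/p$. If $A$ is the adjacency matrix of a $\dbar$-regular graph with nontrivial eigenvalues $O(\dbar^{1/2})$, then $Y'=A/\dbar$ also has margin zero, and $\|Y-Y'\|_2=O(\dbar^{-1/2})$.
\end{example}

\section{Confidence bands}\label{sec:bands}

In this section $T\ge p\ge2$, $\Sigma\in\cC_p$ and $W=\hS-\Sigma$.

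\subsection{Noise in structured directions}

For $0\le m\le2p$ and $1\le k\le p$, let $\cG(m,k)$ be the cone of sums $A+B$ of symmetric matrices supported on a common block $K\times K$, $|K|\le k$, with $\rank A\le m$ and $B$ supported on a pattern of width at most $2s$. Define
\[
\|Z\|_{m,k}=\sup\{|\langle Z,G\rangle|:\ G\in\cG(m,k),\ \|G\|_F\le1\}.
\]
The two summands of a bounded element of $\cG(m,k)$ can be arbitrarily large, so we cover the sums directly.

\begin{lemma}\label{lem:net}
The Frobenius unit ball of $\cG(m,k)$ contains a $p^{-1}$-net with at most $\exp\{Ck(m+s)\log p\}$ points.
\end{lemma}

\begin{proof}
There are at most $(p+1)^{k+2sk}$ choices of $K$ and of the pattern. For each choice, the entries of $G=A+B$ are polynomials of degree at most two in $n=2k(m+s)$ variables. By Warren's bound, $N\ge n$ such polynomials realise at most $(16eN/n)^n$ sign vectors in $\{-,0,+\}^N$ \citep{Warren1968,Alon1995}. Apply this to the $N=p^2(2p^2+1)$ polynomials $G_{ij}-l/p^2$, with integer $|l|\le p^2$. Two points of the unit ball with the same sign vector differ by at most $p^{-2}$ in each entry, hence by at most $p^{-1}$ in Frobenius norm. Keep one point of the ball for each sign vector that occurs there.
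\end{proof}

\begin{lemma}\label{lem:noise}
Fix $m$, $k$ and $G_0\in\Sym^p$. With probability at least $1-\alpha/2$,
\begin{gather*}
\|W\|_2\le C\sqrt{p/T},\qquad \|W\|_{\max}\le C\sqrt{\log p/T},\\
|\langle W,G_0\rangle|\le C\|G_0\|_F/\sqrt T,\qquad \|W\|_{m,k}\le C\sqrt{k(m+s)\log p/T}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $Z$ be the $p\times T$ matrix of whitened observations. The event $\mathcal A=\{\|ZZ^\top/T-I\|_2\le C\sqrt{p/T}\}$ has probability at least $1-\alpha/4$ \citep[Theorem~4.6.1]{Vershynin2018}. On it the first bound holds and $\|Z\|_2\le C\sqrt T$.

For $\|G\|_F\le1$, the map $Z\mapsto\langle W,G\rangle$ is therefore $C/\sqrt T$-Lipschitz on $\mathcal A$. Extend it to all $Z$ with the same constant. Since $\langle W,G\rangle$ is centred with variance at most $8/T$, the extension has median at most $C/\sqrt T$ in absolute value. Gaussian concentration gives
\[
P\big(\mathcal A\cap\{|\langle W,G\rangle|>C\sqrt{u/T}\}\big)\le2e^{-u},\qquad u\ge1 .
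\]
Take a union bound over the entries, the direction of $G_0$ and the net of Lemma~\ref{lem:net}. Passing from the net to the ball costs at most $\|W\|_F/p\le C/\sqrt T$.
\end{proof}

\subsection{Bands under a bound on the dimension}

Put $k=\min\{p,8qs\}$, and let $\widetilde\Sigma$ be a point of $\M_{\le q}$ nearest to $\hS$ in the norm
\[
\|Z\|_\star=\|Z\|_{2q,k}+\sqrt q\,\big(\|Z\|_2+s\|Z\|_{\max}\big).
\]

\begin{proposition}\label{prop:model}
If $\Sigma\in\cC_q$, then with probability at least $1-\alpha$,
\[
\max_r|D_r(\widetilde\Sigma)-D_r(\Sigma)|\le C\sqrt{q(p+\dbar^2)\log p/T}.
\]
\end{proposition}

\begin{proof}
Let $Z=\widetilde\Sigma-\Sigma$, so that $\|Z\|_\star\le2\|W\|_\star$. For $|K|\le k$ we have $Z_{K\times K}\in\cG(2q,k)$ and $\|Z_{K\times K}\|_F^2=\langle Z,Z_{K\times K}\rangle$. Hence $\|Z_{K\times K}\|_F\le\|Z\|_{2q,k}$, and Theorem~\ref{thm:stable} bounds the error by $C\|W\|_\star$. Apply Lemma~\ref{lem:noise} with $k(2q+s)\le2qp+8qs^2$.
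\end{proof}

\subsection{Bands without a model}

The plug-in value $D_r(\hS)^2$ contains the squared norm of the noise. We remove it by the $U$-statistic correction used in covariance testing \citep{CaiMa2013},
\[
\widehat v=\frac1{T(T-1)}\sum_t\|z_tz_t^\top-\hS\|_F^2 .
\]

\begin{proposition}\label{prop:free}
Let $\Sigma\in\cC_p$ and $\delta=C\sqrt{p(r+s)\log p/T}$. With probability at least $1-\alpha$, we have $\|W\|_2\le C\sqrt{p/T}$ and
\begin{equation}\label{eq:unif}
\Big|\big[\|\hS-Z\|_F^2-\widehat v\big]_+^{1/2}-\|\Sigma-Z\|_F\Big|\le\delta\qquad\text{for all }Z\in\M_{\le r}.
\end{equation}
On this event $\widehat D_k=[D_k(\hS)^2-\widehat v]_+^{1/2}$ satisfies $|\widehat D_k-D_k(\Sigma)|\le\delta$ for all $k\le r$.
\end{proposition}

\begin{proof}
With $V_t=z_tz_t^\top-\Sigma$,
\[
U=\|W\|_F^2-\widehat v=\frac1{T(T-1)}\sum_{t\ne u}\langle V_t,V_u\rangle .
\]
Terms indexed by distinct unordered pairs are uncorrelated, and $E\langle V_1,V_2\rangle^2\le8E\|V_2\|_F^2\le Cp^2$. Thus $|U|\le Cp/T$ with probability at least $1-\alpha/2$.

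Let $Z^*$ be a point of $\M_{\le r}$ nearest to $\Sigma$. For $Z\in\M_{\le r}$ put $x=\|\Sigma-Z\|_F$. Then $\|\Sigma-Z^*\|_F\le x$, $\|Z^*-Z\|_F\le2x$ and $Z^*-Z\in\cG(2r,p)$. Lemma~\ref{lem:noise} with $G_0=\Sigma-Z^*$ gives $|\langle W,\Sigma-Z\rangle|\le hx$ for all such $Z$, where $h=C\sqrt{p(r+s)\log p/T}$. Consequently
\[
\big|\|\hS-Z\|_F^2-\widehat v-x^2\big|\le2hx+|U| ,
\]
and the left side of \eqref{eq:unif} is at most $2h+|U|^{1/2}$. For the last claim, minimise over $Z\in\M_{\le k}$.
\end{proof}

\section{Information floors}\label{sec:floor}

Throughout this section the assumptions of Theorem~\ref{thm:main} hold and $p_0$ is large. We use priors with matching moments, following \citet{Lepski1999} and \citet{CaiLow2011}; \citet{CarpentierVerzelen2019} apply this method to the sparsity of a Gaussian mean. Our priors are sums of independent matrices, which we replace one at a time.

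\subsection{Matching moments}

\begin{lemma}\label{lem:priors}
Let $J\ge2$ and $0<\epsilon<1$. Each of the following is satisfied by some pair of probability measures $\nu_0,\nu_1$ on $[0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The moments agree up to order $J$, $\nu_0(\{0\})\ge1-\epsilon$, and $\nu_1$ is supported on $[t,1]$ with $t=\epsilon/(2J^2)$.
\item The moments agree up to order $J$, except that the second moment of $\nu_1$ exceeds that of $\nu_0$ by some $\gamma\ge J^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Markov's inequality states that $\sup_{[0,1]}|f'|\le2J^2\sup_{[0,1]}|f|$ for polynomials of degree at most $J$.

(i) It implies $\sup_{[0,1]}|f|\le(1-\epsilon)^{-1}\sup_{[t,1]}|f|$. By the Hahn--Banach and Riesz theorems, $f\mapsto f(0)$ is represented by a signed measure $\sigma$ on $[t,1]$ of total variation at most $(1-\epsilon)^{-1}$. The measures $\delta_0+\sigma_-$ and $\sigma_+$ have equal mass. Normalise them to obtain $\nu_0$ and $\nu_1$.

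(ii) Similarly, $f\mapsto f''(0)/2$ is represented by a measure $\sigma$ on $[0,1]$ of total variation at most $2J^4$. Its total mass is zero. Normalise $\sigma_-$ and $\sigma_+$.
\end{proof}

Let $c_0$ be a small absolute constant, $x=c_0/\sqrt T$ and $\theta=\sqrt p\,x$. Then $\theta\le c_0$ and $\dbar x\le c_0$. For a random $\xi\in[0,1]$, consider the \emph{factor}, \emph{edge} and \emph{scalar increments}
\[
\theta\xi\,vv^\top,\qquad x\xi\,G_{ij},\qquad x\xi\,I/\sqrt p .
\]
Here $G_{ij}=e_ie_j^\top+e_je_i^\top$ with $i\ne j$, and $v$ is uniform on $\{\pm p^{-1/2}\}^p$ and independent of $\xi$. A law on $\Sym^p$ is \emph{admissible} if it is a mixture of laws of such increments.

\begin{lemma}\label{lem:step}
Let $B\succeq I/2$, let $\mu_0,\mu_1$ be admissible, and put $Q_i=\int P_{B+H}\,d\mu_i(H)$. Then $\mathrm{TV}(Q_i,P_B)\le1/20$. If $\mu_0$ and $\mu_1$ have the same joint moments up to order $J$, then $\mathrm{TV}(Q_0,Q_1)\le2^{-J/2}$.
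\end{lemma}

\begin{proof}
For independent $H\sim\mu_i$ and $H'\sim\mu_j$, define
\[
g_{ij}(z)=E\det(I-zB^{-1}HB^{-1}H')^{-T/2}.
\]
A Gaussian integral shows that $g_{ij}(1)$ is the inner product of $dQ_i/dP_B$ and $dQ_j/dP_B$ in $L^2(P_B)$. The eigenvalues of $B^{-1}HB^{-1}H'$ have modulus at most $4c_0^2\le1/4$. Let $\Lambda$ be the sum of their moduli. Then $g_{ij}$ is analytic on $|z|\le2$ and bounded there by $Ee^{2T\Lambda}$.

We bound $T\Lambda$ according to the types of the increments. If neither is a factor, $T\Lambda\le4T\|H\|_F\|H'\|_F\le8c_0^2$. Otherwise the product has rank at most one, and $\Lambda$ is the modulus of its trace. For two factors, $T\Lambda\le c_0^2\,p\,(v^\top B^{-1}v')^2$. For a factor and a scalar, $T\Lambda\le4c_0^2$. For a factor and an edge $\{k,l\}$, $T\Lambda\le4c_0^2\sqrt p\,|(B^{-1}v)_k|$. For every unit vector $u$, the variable $\sqrt p\,v^\top B^{-1}u$ is sub-Gaussian with variance proxy $4$. Hence $Ee^{2T\Lambda}\le1.01$ for small $c_0$.

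This gives $\chi^2(Q_i\|P_B)\le0.01$ and the first claim. Inside the expectation, the coefficient of $z^k$ is a homogeneous polynomial of degree $k$ in each of $H$ and $H'$. When the moments match, $g=g_{00}-g_{01}-g_{10}+g_{11}$ therefore vanishes to order $J+1$ at zero. The Schwarz lemma gives $g(1)\le4.04\cdot2^{-J-1}$, and $\mathrm{TV}(Q_0,Q_1)\le\frac12g(1)^{1/2}$.
\end{proof}

From now on $J=\lceil6\log_2p\rceil$, and we set $P_\Sigma=P_I$ if $\Sigma$ is not positive definite.

\begin{corollary}\label{cor:hybrid}
Let $\Sigma_0\succeq I$ and $N\le p^2$. Under prior $i\in\{0,1\}$ let $\Sigma=\Sigma_0+\sum_{a\le N}H_a$ with independent $H_a\sim\mu_{a,i}$. Suppose that $\mu_{a,0}$ and $\mu_{a,1}$ are admissible and have the same moments up to order $J$. Suppose also that, whichever of the two laws is used for each $a$, with probability at least $1-p^{-3}$ every vertex meets at most $\dbar$ edge increments. Then the two mixtures of $P_\Sigma$ are within $2/p$ in total variation.
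\end{corollary}

\begin{proof}
Change the law of one increment at a time, conditioning on the others. Factor and scalar increments are positive semidefinite. On the stated event the other edge increments sum to a matrix of operator norm at most $\dbar x\le1/2$, so Lemma~\ref{lem:step} applies. The total cost is at most $N(2^{-J/2}+p^{-3})\le2/p$.
\end{proof}

\subsection{Four sources of uncertainty}

\begin{proposition}\label{prop:floor}
The resolution satisfies
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\delta^*\ge c\sqrt{p/T}$;
\item $\delta^*\ge c\sqrt{p\min\{q,\dbar\}/T}\,\log^{-4}p$, if $\dbar\le\sqrt p$;
\item $\delta^*\ge c\sqrt{\dbar\min\{q\dbar,p\}/T}\,\log^{-2}p$, if $\dbar>\sqrt p$;
\item $\delta^*\ge c\sqrt{pr/T}\,\log^{-5}p$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we give two priors whose mixtures are within $0.1$ in total variation, an index $k\le r$, and two intervals at distance $\delta$. With probability at least $0.9$ under each prior, $\Sigma\in\cC_q$ and $D_k(\Sigma)$ lies in the corresponding interval. Then $\delta^*\ge\delta/2$, since a more accurate estimator would distinguish the mixtures with total error at most $2(\alpha+0.1)<0.9$.

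We use the following fact \citep[Theorem~4.6.1]{Vershynin2018}: for $n\le p'$, the singular values of a $p'\times n$ matrix of independent uniform signs lie within $C(\sqrt n+u)$ of $\sqrt{p'}$ with probability at least $1-2e^{-u^2}$. In particular, a sum of at most $p$ factor increments has operator norm at most $C\theta\le1/4$ with probability $1-o(1)$ as $p\to\infty$. With $\dbar x\le c_0$, this verifies the eigenvalue and magnitude bounds in the constructions below.

\smallskip
(i) \emph{One weak factor.} As in \citet{CaiMa2013}, compare $I$ with $I+\theta vv^\top$. Lemma~\ref{lem:step} bounds the total variation. We have $D_0(I)=0$ and $D_0(I+\theta vv^\top)^2\ge\theta^2(1-s/p)\ge\theta^2/4$.

\smallskip
(ii) \emph{Factors traded against edges.} Let $n=\lfloor\min\{q,\dbar\}/4\rfloor$. If $n<3200J^8$, the claim follows from (i). Otherwise take $\nu_0,\nu_1$ from Lemma~\ref{lem:priors}(ii), and put $\pi=2/(p+3)$, $N=n(p+3)$ and $\Sigma_0=I$. Each increment is a factor with probability $\pi$, a scalar with probability $\pi$, and any given edge with probability $\pi/p$. These probabilities sum to one. Under prior $i$, factors use $\xi\sim\nu_i$, while scalars and edges use $\xi\sim\nu_{1-i}$.

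The moments of an increment agree at all orders up to $J$ other than two. They also agree at order two, because
\[
\pi\theta^2E(vv^\top\otimes vv^\top)=\frac{\pi x^2}p\Big(I\otimes I+\sum_{k<l}G_{kl}\otimes G_{kl}\Big),
\]
and the right side is the weight given to the second moment of $\xi$ by the scalars and edges. The numbers of factors, of scalars, and of edges at any one vertex are binomial with mean at most $2n$. By the Chernoff bound, all are at most $4n\le\min\{q,\dbar\}$ with probability at least $1-p^{-3}$. So Corollary~\ref{cor:hybrid} applies, and $\Sigma\in\cC_q$ with probability $1-o(1)$.

Let $L=\theta\sum_a\xi_av_av_a^\top$ be the sum of the factor increments, and let $Q=\sum_a\xi_a^2$ over the same indices. For any $S\in\cS_{\dbar}$, the matrices $\Sigma-S$ and $L$ differ in at most $2\dbar$ off-diagonal entries per row. Therefore
\[
\|L\|_F^2-\sum_kL_{kk}^2-2p\dbar\max_{k\ne l}L_{kl}^2\ \le\ D_0(\Sigma)^2\ \le\ \|L\|_F^2 .
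\]
Here $L_{kk}\le4n\theta/p$. By Hoeffding's inequality, with probability $1-o(1)$,
\[
\max_{k\ne l}L_{kl}^2\le C\theta^2n\,p^{-2}\log p,\qquad \max_{a\ne b}(v_a^\top v_b)^2\le Cp^{-1}\log p .
\]
Since $n\le\dbar\le\sqrt p$, it follows that $|D_0(\Sigma)^2/\theta^2-Q|\le Cnp^{-1/2}\log p\le n\gamma/4$.

Under prior $i$, $Q$ has mean $2n\int\xi^2d\nu_i$ and variance at most $2n$. It is within $n\gamma/4$ of its mean except with probability $32/(n\gamma^2)\le0.01$. Thus $D_0(\Sigma)^2/\theta^2$ falls, under the two priors, in subintervals of $[0,3n]$ at distance at least $n\gamma$. The margins are separated by $c\gamma\theta\sqrt n$.

\smallskip
(iii) \emph{Edges at the degree budget.} Put $h=\lfloor\dbar/2\rfloor$ and $n=\min\{q,\lfloor p/(2\dbar)\rfloor\}\ge1$. Choose pairwise disjoint sets $K_l,B_l$, $l\le n$, with $|K_l|=h+1$ and $|B_l|=\dbar$. Let $\Sigma_0=I+x\sum_l\one_{K_l}\one_{K_l}^\top$. Place an edge increment on each pair between $K_l$ and $B_l$, with $\xi\sim\nu_i$ from Lemma~\ref{lem:priors}(i) and $\epsilon=1/4$. These edges have maximum degree $\dbar$, so $\Sigma\in\cC_q$ and Corollary~\ref{cor:hybrid} applies.

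Under prior $0$, with probability at least $1-pe^{-\dbar/8}$, each vertex of each $K_l$ meets at most $\dbar/2$ nonzero increments. Then $\Sigma\in\cS_{\dbar}$ and $D_0(\Sigma)=0$. Under prior $1$, each such vertex has $\dbar+h$ off-diagonal entries of size at least $tx$, where $t=1/(8J^2)$. At least $h$ of them stay uncovered. Hence $D_0(\Sigma)^2\ge nh^2t^2x^2$, and $nh^2\ge c\,\dbar\min\{q\dbar,p\}$.

\smallskip
(iv) \emph{Many weak factors.} Let $n=\min\{r,\lfloor c_1p\rfloor\}\ge cr$ and $k=\lfloor c_2n/\log p\rfloor$, with small constants $c_1,c_2$. If $k<s$, then $r\le C(1+\min\{q,\dbar\})\log p$. Parts (i)--(iii) give $\delta^*\ge c\{p(1+\min\{q,\dbar\})/T\}^{1/2}\log^{-4}p$ for every $\dbar$, which implies the claim.

Suppose $k\ge s$. Let $\Sigma=I+L$, where $L$ is a sum of $n$ factor increments with $\xi\sim\nu_i$ from Lemma~\ref{lem:priors}(i) and $\epsilon=k/(100n)$. Here $t\ge c\log^{-3}p$, and Corollary~\ref{cor:hybrid} applies. Under prior $0$, at most $k$ increments are nonzero with probability at least $0.99$, and then $D_k(\Sigma)=0$ provided $\|L\|_2\le\rho$.

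Under prior $1$, write $L=V\Theta V^\top$, where $V$ has columns $v_a$ and $\Theta$ is diagonal with entries in $[t\theta,\theta]$. Split the coordinates into two nearly equal halves $A,B$, with corresponding row blocks $V_A,V_B$. With probability $1-o(1)$, $\|L\|_F\le C\theta\sqrt n$ and $V_A$ has least singular value at least $1/2$. Condition on $\Theta$ and on such a $V_A$. For fixed $Z$, with $^\dagger$ denoting the pseudoinverse,
\[
\|L-Z\|_F\ge\|V_A\Theta V_B^\top-Z_{AB}\|_F\ge\tfrac12t\theta\,\|V_B^\top-(V_A\Theta)^\dagger Z_{AB}\|_F .
\]
There are at least $np/4$ entries in $V_B$. Each of them, independently and with probability at least $1/2$, differs from its fixed counterpart by at least $p^{-1/2}$. Hoeffding's inequality gives $\|L-Z\|_F\ge t\theta\sqrt n/8$ except with probability $e^{-np/32}$.

Apply this to the net of Lemma~\ref{lem:net} for $\cG(k,p)$, scaled to radius $C\theta\sqrt n$. Its cardinality is at most $e^{np/64}$ for small $c_2$, and its mesh is less than $t\theta\sqrt n/16$. If $D_k(\Sigma)\le t\theta\sqrt n/16$, then $L$ is within that distance of a point in this ball, hence at distance less than $t\theta\sqrt n/8$ from the net. So $D_k(\Sigma)>t\theta\sqrt n/16$ with probability $1-o(1)$.
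\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first upper bound is the better of Propositions~\ref{prop:model} and~\ref{prop:free}. The second follows from Corollary~\ref{cor:cert} and Lemma~\ref{lem:noise}. For the lower bounds,
\[
\Psi\le p+pr+\min\{q(p+\dbar^2),\ p\dbar\}.
\]
The last term is at most $2p\min\{q,\dbar\}$ when $\dbar\le\sqrt p$, and at most $2\dbar\min\{q\dbar,p\}$ otherwise. Apply Proposition~\ref{prop:floor}.
\end{proof}

\section{Computable certificates}\label{sec:comp}

For $r=0$, the estimator of Proposition~\ref{prop:free} needs one $b$-matching. For fixed $r\ge1$ and $\dbar$, we now show that polynomially many suffice, up to a small relative error. We work in exact real arithmetic and count a symmetric eigendecomposition as a polynomial-time operation.

\subsection{An approximation scheme}

A relative approximation of $D_r(\hS)$ would be too coarse, because this distance can be of order $p/\sqrt T$ when $D_r(\Sigma)=0$. The next theorem gives a guarantee for every matrix near the input in operator norm. Its first stage is a form of the alternating projections of \citet{Netrapalli2014}, with enumeration replacing their incoherence assumption.

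\begin{theorem}\label{thm:list}
Fix $r\ge1$, $\dbar\ge0$ and $\beta\in(0,1)$. Given $X\in\Sym^p$ and $\varepsilon>0$, put $h_0=\rho+\|X\|_2+\varepsilon$. In time polynomial in $p$ and $h_0/\varepsilon$ one can compute a list $\cF\subseteq\cL_r$ such that every $Y\in\Sym^p$ with $\|Y-X\|_2\le\varepsilon$ satisfies
\[
D_r(Y)\le\min_{L\in\cF}\phi(Y-L)\le(1+\beta)D_r(Y)+Cs\sqrt r\,\varepsilon .
\]
The degree of the polynomial depends on $r$, $\dbar$ and $\beta$.
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:phi}. For the second, write $Y=L+S+R$ with $L\in\cL_r$, $S\in\cS_{\dbar}$ and $\|R\|_F=D=D_r(Y)$. The nonzero entries of $S$ are entries of $Y-L$, so $\|S\|_{\max}\le h_0$.

The algorithm enumerates a bounded number of guesses and adds one matrix to $\cF$ for each combination. Guessing an entry of $S$ means guessing its position and its nearest multiple of $\varepsilon$, so each guess has polynomially many values. We analyse the correct combination. We also use hard thresholding: if $|A_{ij}-S_{ij}|\le\tau$, then keeping $A_{ij}$ only when $|A_{ij}|>\tau$ returns zero where $S_{ij}=0$, and has error at most $2\tau$ elsewhere.

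\emph{Stage 1.} Guess $\xi\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $D+\varepsilon\le\xi\le2(D+\varepsilon)$, using $D\le\sqrt p\,h_0$. Then $\|X-L-S\|_2\le\xi$. Let $\gamma=1/(16s)$, let $P$ project onto the range of $L$, and put $K=\{i:\|Pe_i\|_2>\gamma^2\}$. Since $|K|\le r\gamma^{-4}$, we can guess $K$ and all nonzero entries of $S$ in its rows and columns.

Starting from $S_0=0$, we construct $S_t$ such that $W_t=X-S_t-L$ has $\|W_t\|_2\le h_t$, where $h_{t+1}=h_t/2+3s\xi$. Let $P_t$ project onto the eigenvectors of $X-S_t$ whose eigenvalues exceed $h_t/\gamma$ in modulus, and put $L_t=P_t(X-S_t)$. Weyl's inequality gives $\rank L_t\le r$. From $P_t=(L+W_t)L_t^\dagger$ we get $\|(I-P)P_t\|_2\le\gamma$, so $\|P_te_i\|_2\le2\gamma$ for $i\notin K$. Moreover
\[
L_t-L=P_tW_t-(I-P_t)LP,\qquad \|(I-P_t)L\|_2\le2h_t/\gamma .
\]
Hence $\|L_t-L\|_2\le3h_t/\gamma$, and $|(L_t-L)_{ij}|\le4\gamma h_t$ for $i,j\notin K$.

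Define $S_{t+1}$ by the guesses on the rows and columns of $K$, and elsewhere by thresholding $X-L_t$ at $\tau=4\gamma h_t+\xi$. Its support lies in that of $S$. By \eqref{eq:width}, $\|S_{t+1}-S\|_2\le2s\tau=h_t/2+2s\xi$, which gives $\|W_{t+1}\|_2\le h_{t+1}$. After $\lceil\log_2(h_0/\varepsilon)\rceil$ steps, $h_t\le7s\xi$. The matrix $L^\circ=L_t$ then satisfies $\|L^\circ-L\|_F\le C_1\xi$, with $C_1$ depending only on $r$ and $\dbar$.

\emph{Stage 2.} Let $\zeta=\beta/(12s\sqrt{2r})$. In the decomposition
\[
X-L^\circ=S+(L-L^\circ+R)+(X-Y),
\]
the middle term has at most $(C_1+1)^2/\zeta^2$ entries exceeding $\zeta\xi$ in modulus. Guess $S$ at these positions, and elsewhere threshold $X-L^\circ$ at $\zeta\xi+\varepsilon$. The result $S^\circ$ satisfies $\|S^\circ-S\|_2\le2s(\zeta\xi+\varepsilon)$. Add to $\cF$ a Frobenius projection $\widehat L$ of $X-S^\circ$ onto $\cL_r$, obtained by clipping the $r$ largest eigenvalues to $[0,\rho]$ and discarding the others.

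Put $A=Y-S$ and $W=X-S^\circ-A$, so that $\|W\|_2\le3s(\zeta\xi+\varepsilon)$. Optimality of $\widehat L$ gives
\[
\|A-\widehat L\|_F^2-D^2\le2\langle W,\widehat L-L\rangle\le2\sqrt{2r}\,\|W\|_2\big(\|A-\widehat L\|_F+D\big).
\]
Therefore $\phi(Y-\widehat L)\le\|A-\widehat L\|_F\le D+2\sqrt{2r}\,\|W\|_2\le(1+\beta)D+Cs\sqrt r\,\varepsilon$.
\end{proof}

With $X=Y$, the theorem supplies both an upper and a lower certificate for the margin of an arbitrary symmetric matrix. With $X=\hS$, it supplies a confidence interval.

\begin{corollary}\label{cor:poly}
Fix $r\ge1$, $\dbar$, $\rho$, $\alpha$ and $\beta\in(0,1)$, and let $T\ge p\ge2$. There is an interval, computable in time polynomial in $p$ and $T$, which for every $\Sigma\in\cC_p$, with probability at least $1-\alpha$, contains $D_r(\Sigma)$ and has length at most
\[
\beta D_r(\Sigma)+C'\sqrt{p\log p/T}.
\]
The constant $C'$ depends only on $r$, $\dbar$ and $\alpha$.
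\end{corollary}

\begin{proof}
Let $\varepsilon=C\sqrt{p/T}$ be the operator bound in Proposition~\ref{prop:free}. If $\|\hS\|_2>2+\varepsilon$, return $[0,\infty)$. Otherwise compute $\cF$ from $X=\hS$ and put
\[
\check D=\Big[\min_{L\in\cF}\phi(\hS-L)^2-\widehat v\Big]_+^{1/2}.
\]
Minimising \eqref{eq:unif} over $\cF+\cS_{\dbar}$ and applying Theorem~\ref{thm:list} gives
\[
D_r(\Sigma)-\delta'\le\check D\le(1+\beta)D_r(\Sigma)+\delta',\qquad \delta'=\delta+Cs\sqrt r\,\varepsilon .
\]
The interval $[(\check D-\delta')/(1+\beta),\ \check D+\delta']$ then covers and has length at most $\beta D_r(\Sigma)+2\delta'$.
\end{proof}

\subsection{Hardness at unbounded degree}

Minimum-rank factor analysis is NP-hard when the rank is unbounded \citep{Tuncel2022}. With unbounded degree, one factor is enough for hardness. The reduction uses subgraph complementation, an operation studied by \citet{Fomin2020}.

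\begin{proposition}\label{prop:hard}
Fix $\rho\ge2$. Given $\dbar\le\sqrt p$ and a rational $\Sigma\in\cC_3$, it is NP-hard to distinguish $D_1(\Sigma)=0$ from $D_1(\Sigma)\ge1/(16\rho p^2)$.
\end{proposition}

\begin{proof}
We reduce from the existence of a $k$-clique, $3\le k\le|V|$, in a graph on $V$. Add a new clique $A\cup B$ with $|A|=2$ and $|B|=k+1$, and join $A$ to all of $V$. Put $\dbar=|V|+k+2$. Attach private leaves to bring the degrees to $\dbar$ on $V$, to $\dbar+2k+2$ on $A$, and to $\dbar+2$ on $B$. Add isolated vertices until there are $p\ge\dbar^2$ vertices. Call a vertex set $U$ \emph{good} if exchanging edges and non-edges inside $U$ leaves maximum degree at most $\dbar$.

A good set contains $A\cup B$. Suppose it contains $y$ vertices of $V$ and $l$ added leaves or isolated vertices, of which $l_i$ are attached to $i$. The degree conditions are
\[
y-k\ge l-2l_i\quad(i\in A),\qquad k-y\ge l-2l_i\quad(i\in B).
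\]
Some $i\in A$ has $l_i\le l/2$ and some $i\in B$ has $l_i\le l/4$. Adding their conditions gives $l=0$, and then $y=k$. A vertex of $U\cap V$ loses two edges to $A$ and gains $k+1$ to $B$. It keeps degree at most $\dbar$ exactly when it was adjacent to the other $k-1$ vertices of $U\cap V$. Hence a good set exists if and only if $V$ contains a $k$-clique.

Let $a=1/(2p)$, and let $\Sigma$ be $I$ plus $a$ times the adjacency matrix. Subtract $a\one_U\one_U^\top$ for $U=A\cup B$ and for the two sets formed by a vertex of $A$ and $k$ of its leaves. The remainder is in $\cS_{\dbar}$, so $\Sigma\in\cC_3$. If $U$ is good, then $\Sigma-a\one_U\one_U^\top\in\cS_{\dbar}$ and $D_1(\Sigma)=0$.

Conversely, suppose $\|\Sigma-uu^\top-S\|_F<a^2/(4\rho)$ with $\|u\|_2^2\le\rho$ and $S\in\cS_{\dbar}$. Put $U=\{i:|u_i|\ge a/(2\sqrt\rho)\}$. A non-edge inside $U$ has $|u_iu_j|\ge a^2/(4\rho)$, and an edge not inside $U$ has $|a-u_iu_j|\ge a/2$. Both kinds of pair must lie in the support of $S$, so $U$ is good.
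\end{proof}

\section{Open problems}

The bounds in Theorem~\ref{thm:main} differ in general by a power of $\log p$, which we have not optimised. They concern the whole profile $D_0,\dots,D_r$. A single distance may be easier to estimate when $r$ is large and $q-r$ is small.

Two restrictions of the statistical model also remain. The eigenvalue bounds exclude pervasive factors; Theorem~\ref{thm:stable} holds for every $\rho$, but the sampling error then needs a different analysis. Requiring positive semidefinite residuals changes the margin, and the exchange in Lemma~\ref{lem:exchange} does not preserve that constraint.

Finally, the exponent in Theorem~\ref{thm:list} is large. We do not know whether it can be made independent of $r$ and $\dbar$, or whether the rate of Proposition~\ref{prop:model} is attainable in polynomial time for $D_0$ when the degree grows.

\end{document}
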